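# Near-Minimax Decentralized Kernel PCA from Local Kernel Blocks: An Effective-Resistance Law for Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately kernel PCA can be performed on a network when the data are accessed only through kernel blocks between nodes a bounded distance apart. Each of the $J$ nodes of a connected bounded-degree graph holds $n$ i.i.d. samples, where $n$ exceeds a constant, and $N=nJ$. The kernel is normalized, the leading eigenvalue has a constant gap, and ridge leverage at level $t$ is $O(t^{-1/\alpha})$ for some $\alpha\ge1$. We prove that, up to powers of $\log n$ and uniformly in $J$, the minimax risk for the leading principal scores of node $j$ is
$$n^{-2\alpha}\max_{1\le r\le n^\alpha}r^{-1/\alpha}\big[(L+r^{-2}I)^{-1}\big]_{jj},$$
where $L$ is the graph Laplacian. This is of order $1/N+n^{-\alpha-1}$ on rings and $1/N+n^{-2\alpha}$ on square tori and expanders. Topology therefore limits accuracy even when the blocks can be communicated freely. The upper bound is attained by a decentralized algorithm that routes nearly unbiased ridge filters along electrical flows. The lower bound uses a deformation of the data that preserves every visible kernel entry.

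## 1 Introduction

Kernel principal component analysis (kPCA, [1]) extracts nonlinear features by performing PCA in a feature space. If $x$ is the feature vector of a random sample, the leading component is
$$u=\arg\max_{\|w\|=1}\mathbb E(w^\top x)^2,$$
and the sample is represented by its *score* $u^\top x$. Feature vectors are implicit, so computations use only kernel values. From the full kernel matrix of $N$ samples, $u$ can be estimated with squared error $O(1/N)$.

In a decentralized network this matrix is unavailable. If samples are shared only between neighbors, the kernel is never evaluated between distant nodes. Moreover, each node represents directions in the span of its own samples, so the nodes cannot agree on a common vector.

He, Yang, Shi and Huang [2] identified this representation discrepancy and proposed that each node pursue the projection of the global solution onto its own span. They solve a relaxed consensus problem by ADMM and analyze the decrease of its augmented Lagrangian. In their experiments, a node does better than it would by pooling its neighbors' data. They give no bound on the distance to the global component. Their work thus raises a basic question: *how much of the information in the network can reach a node through local kernel blocks?*

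We answer this question for i.i.d. data on connected bounded-degree graphs, under the eigengap and leverage conditions stated in Section 3. The contributions are as follows.

- We determine the minimax risk for the scores of each node, up to powers of $\log n$. It is given by effective resistances. At this precision, the centralized rate $1/N$ persists up to $J\approx n^{\alpha}$ on rings and $J\approx n^{2\alpha-1}$ on square tori, and no further.
- We give an algorithm that attains this risk using only blocks within a node or between adjacent nodes. For the feature-space angle used in [2], it attains $1/N+n^{-\alpha}$ up to logarithms, which is also optimal.
- We prove the lower bounds for all estimators based on blocks within a fixed distance, even with a fusion center. They do not apply to methods that transmit explicit feature coordinates or relay raw samples across the network.

Section 2 reviews earlier work, and Section 3 states the model and the results. The algorithm is designed in Section 4 and analyzed in Section 5. Section 6 proves the lower bounds, and Section 7 concludes.

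## 2 Related works

Distributed linear PCA has statistical guarantees [3] and accelerated decentralized algorithms [4]. There, all nodes share coordinates, so enough communication reproduces the central solution on any connected graph. Kernel methods can restore common coordinates through shared landmarks [5], [6] or random features [7]. The framework of [2] uses neither. For regression, Afonin and Karimireddy [8] showed that repeatedly refitting a function on different local samples loses information.

Integration of overlapping matrix blocks is studied in [9], [10] and [11]. These works align local embeddings of a low-rank matrix, sequentially or by synchronization, and [11] also gives lower bounds for detection. Our blocks are noiseless, and their rank is unrestricted. The obstruction comes from the spectral tail of the kernel itself.

Effective resistance is known to govern estimation from relative measurements with independent edge noise [12], [13]. Abbe et al. [14] use path averaging and a Mermin–Wagner argument for group synchronization on grids. These works are the conceptual precedents of our result. Here no edge measurements or edge noise are given, and both have to be extracted from one Gram matrix.

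Several tools are borrowed. Our filter combines local preconditioning, as in [15], with fresh samples in each step of a Neumann series, as in [16]. Random paths derived from electrical flows are classical [17], and the final selection step is the metric median of [18]. The lower bound uses integration by parts in the manner of Mermin [19] and of the van Trees inequality [20]. To our knowledge, no minimax rate was previously known for the model of [2].

## 3 The local model and its minimax risk

### 3.1 Problem background and notations

We identify samples with their feature vectors in a separable Hilbert space and use matrix notation. As in [2], the kernel is normalized, so $\|x\|=1$. The columns of $X_j$ are the $n$ samples of node $j$, and $K_{(p,q)}=X_p^\top X_q$.

Let $\Sigma=\mathbb E\,xx^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and leading unit eigenvector $u$. Write $\Sigma_t=\Sigma+tI$ and $S_t(\lambda)=\lambda/(\lambda+t)$. Fix $\alpha\ge1$, $A\ge1$ and $\gamma\in(0,1/2]$.

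**Assumption 1.** The network is a connected undirected graph with $J$ nodes, Laplacian $L$ and maximum degree at most $\Delta$.

**Assumption 2.** The $N=nJ$ samples are i.i.d., $\lambda_1-\lambda_2\ge\gamma$, and
$$x^\top\Sigma_t^{-1}x\le At^{-1/\alpha}\quad\text{for all }t>0\text{ and all }x\text{ in the support}.\tag{1}$$

Every normalized kernel satisfies (1) with $\alpha=A=1$. Suppose the inputs have a density bounded below on a bounded Lipschitz domain in $\mathbb R^d$, and the reproducing kernel space embeds in $H^s$ with $s>d/2$. Then the Gagliardo–Nirenberg inequality gives (1) with $\alpha=2s/d$. This covers Matérn kernels, and the Gaussian kernel for every $\alpha$. Averaging (1) gives $\operatorname{tr}S_t(\Sigma)\le At^{-1/\alpha}$.

Fix an integer $R\ge1$. A score estimator $\hat s\in\mathbb R^n$ is **$R$-local** if it is a possibly randomized function of
$$\{K_{(p,q)}:\operatorname{dist}(p,q)\le R\}.$$
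Here $p,q$ range over the *entire* network. A direction estimator for node $j$ is $R$-local if it is a linear combination of samples within distance $R$ of $j$ whose coefficients are such functions. With noiseless data exchange, the algorithm of [2] is 2-local.

Throughout, $C,c>0$ and $n_0$ depend only on $\alpha,A,\gamma,\Delta,R$, and we assume $n\ge n_0$. The sine of an angle involving the zero vector is defined to be 1.

### 3.2 Challenges in relaying a function

The following informal picture motivates the results. To use distant data, a node must have a function refitted at every hop. Orthogonal projection is the obvious way to refit, but its expectation need not commute with $\Sigma$. Repeated projections can therefore push the function away from $u$ systematically.

Even an unbiased relay is noisy. In the leading eigendirections, each hop turns out to add variance of about $n^{-2\alpha-1}$. Pooling $r$ nodes of a ring then gives error $1/(nr)+rn^{-2\alpha-1}$, which is smallest at $r=n^\alpha$. On a general graph, parallel routes average the noise, and each part of the spectrum has its own best pooling scale.

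### 3.3 What can be achieved at a local node?

For $r\ge1$, define
$$\Gamma_j(r)=\big[(L+r^{-2}I)^{-1}\big]_{jj}=\max_{\varphi\ne0}\frac{\varphi_j^2}{\varphi^\top L\varphi+r^{-2}\|\varphi\|^2},\tag{2}$$
$$\Psi_j=n^{-2\alpha}\max_{1\le r\le n^\alpha}r^{-1/\alpha}\,\Gamma_j(r).$$
If each edge is a unit resistor and each node is grounded through a resistance $r^2$, then $\Gamma_j(r)$ is the effective resistance from $j$ to ground.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $n\ge n_0$. For each node $j$, Algorithm 1 is 1-local and returns $\hat w_0,\hat w_1\in\operatorname{span}X_j$ such that*
$$\mathbb E\sin^2\angle(X_j^\top\hat w_1,X_j^\top u)+\mathbb E\min_{a\in\mathbb R}\|\Sigma^{1/2}(a\hat w_1-u)\|^2\le C(\log n)^{16\alpha+5}\,\Psi_j,$$
$$\mathbb E\sin^2\angle(\hat w_0,u)\le C(\log n)^{16\alpha+5}\,(N^{-1}+n^{-\alpha}).$$

The first line controls the scores of both the node's own samples and new samples.

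**Theorem 2.** *Suppose Assumption 1 holds, $A\ge11$ and $n\ge n_0$. For each node $j$ there is a distribution satisfying Assumption 2 under which every $R$-local score estimator obeys*
$$\mathbb E\sin^2\angle(\hat s,X_j^\top u)\ge c\,\Psi_j.$$
*There is also such a distribution under which every $R$-local direction estimator obeys*
$$\mathbb E\sin^2\angle(\hat w,u)\ge c\,(N^{-1}+n^{-\alpha}).$$
*These distributions may depend on $n$, $R$, the graph and $j$, and the estimator may know them.*

**Corollary 3.** *Under Assumption 1,*
$$c(N^{-1}+n^{-2\alpha})\le\Psi_j\le2(N^{-1}+n^{-\alpha-1}).$$
*Rings attain the upper order. Two-dimensional square tori attain the lower order, as do graphs whose Laplacian spectral gap is bounded below.*

*Proof.* For $1\le r\le r'$ we have
$$\Gamma_j(r)\le\Gamma_j(r')\le\frac{r'^2}{r^2}\Gamma_j(r),\qquad \max\Big\{\frac{r^2}J,\frac1{\Delta+1}\Big\}\le\Gamma_j(r)\le\min\Big\{r^2,\frac{2r^2}J+2r\Big\}.\tag{3}$$
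The comparisons and the bound $r^2$ are immediate from (2). The lower bounds follow by taking $\varphi$ constant or supported at $j$. For the last bound, choose a connected set of $\min\{J,\lceil r\rceil\}$ nodes containing $j$, and let $i$ minimize $|\varphi_i|$ on it. Then
$$\varphi_j^2\le2\varphi_i^2+2(\varphi_j-\varphi_i)^2\le\frac{2\|\varphi\|^2}{\min\{J,r\}}+2r\,\varphi^\top L\varphi.$$
This proves (3), and the bounds on $\Psi_j$ follow.

On a ring, $\varphi_i=(r-\operatorname{dist}(i,j))_+$ gives $\Gamma_j(r)\ge cr$. On a square torus, Fourier diagonalization gives
$$\Gamma_j(r)\le\frac{r^2}J+C\sum_{1\le k\le\sqrt J}\frac{k}{J/r^2+k^2}\le\frac{r^2}J+C\log(2r).$$
With spectral gap $g$, we have $\Gamma_j(r)\le r^2/J+1/g$. ∎

When $\alpha>1$, large rings and large tori thus have polynomially different score risks. The feature-space angle does not reveal this difference, because it is dominated by the representation error $n^{-\alpha}$.

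## 4 Decentralized algorithm for the local model

### 4.1 Algorithm

Set
$$\Lambda=\lceil\log^2n\rceil,\qquad m=\lceil\log^{3/2}n\rceil,\qquad b=\lfloor n/(4\Lambda^3)\rfloor.$$
Let $\theta=2^{-P}$ be the smallest integer power of two that is at least $\Lambda(\Lambda/b)^\alpha$, and put $\kappa=\theta/\Lambda$. Then $P=O(\log n)$ and
$$n^{-\alpha}\le\theta\le Cn^{-\alpha}(\log n)^{8\alpha+2},\qquad\epsilon:=\kappa^{-1/\alpha}/b\le1/\Lambda.\tag{4}$$
Each node splits its samples into batches of size $b$. The algorithm for a target node $j$ has three ingredients.

**Filters.** A filter of level $t\in[\kappa,1]$ uses $\Lambda+1$ fresh batches of one node, with empirical second moments $\hat\Sigma_0,\dots,\hat\Sigma_\Lambda$. It maps $v$ to $Tv=w_\Lambda$, where $w_0=0$ and
$$w_l=w_{l-1}+(\hat\Sigma_0+tI)^{-1}\big[\hat\Sigma_l(v-w_{l-1})-tw_{l-1}\big].\tag{5}$$
The output lies in the node's span. It depends on $v$ only through inner products with the node's samples.

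**Routes.** For $r\ge1$, let $h$ be column $j$ of $(L+r^{-2}I)^{-1}$. Its entries are positive, and
$$\Phi_i:=r^{-2}h_i+\sum_{l\sim i}(h_i-h_l)_+=\mathbf 1\{i=j\}+\sum_{l\sim i}(h_l-h_i)_+.\tag{6}$$
The route of scale $r$ is a Markov chain started at $j$. At a node with $h_i<r^{-2}$ it stops. At any other node $i$, it moves to $l\sim i$ with probability $(h_i-h_l)_+/\Phi_i$ and otherwise stops. Let $f_i$, $a_i$ and $p_{il}$ be the probabilities of visiting $i$, stopping at $i$ and traversing $i\to l$.

**Round trips.** A round trip of level $t\in[\theta,1]$ uses the route of scale $t/\theta$. Each node with $f_i>0$ provides filters $\mathrm{out}_i$ and $\mathrm{back}_i$ of level $\kappa$, and a filter $\mathrm{turn}_i$ of level $t$. They are linked as follows.

| Link | Weight |
|---|---|
| $\mathrm{out}_i\to\mathrm{out}_l$ | $p_{il}/f_i$ |
| $\mathrm{out}_i\to\mathrm{turn}_i$ | $a_i/f_i$ |
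| $\mathrm{turn}_i\to\mathrm{back}_i$ | $1$ |
| $\mathrm{back}_i\to\mathrm{back}_l$ | $p_{li}/f_i$ |

The input $v$ enters $\mathrm{out}_j$. Every other filter acts once, on the weighted sum of its predecessors' outputs. The output of $\mathrm{back}_j$ is denoted by $\mathcal T_tv$.

> **Algorithm 1** (target node $j$).
>
> 1. Perform $\Lambda$ runs on disjoint batches. In each run:
>    - start from the leading unit eigenvector $v_0$ of one batch of node $j$;
>    - apply $m$ round trips of level 1;
>    - apply round trips of levels $1/2,1/4,\dots,\theta$, in this order.
> 2. For $\sigma\in\{0,1\}$, measure distances between the outputs by the sine of the angle in the inner product $w^\top(X_jX_j^\top/n+\kappa I)^\sigma w'$. Return as $\hat w_\sigma$ an output that minimizes the radius of a ball around it containing more than half of the outputs.

### 4.2 Discussion

A node needs at most $\Lambda[3(m+P)(\Lambda+1)+1]\le4\Lambda^3$ batches, so its samples suffice. Each message is a coefficient vector in the sender's span, which the receiver evaluates using their common kernel block. Hence the algorithm is 1-local.

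For one target, each edge carries $O(n\log^4n)$ real numbers after the blocks have been formed. By Lemma 4 below, only polynomially many nodes in $n$ take part, however large $J$ is. Different targets are served separately and may reuse the same data. The weights require knowledge of the graph and of $\alpha$. We do not claim that the communication cost or the logarithmic factors are optimal.

## 5 Error analysis

We analyze routes, filters, one round trip and one run in turn. A quantity is *negligible* if it is $O(n^{-p})$ for every fixed $p$. Suprema over $x$ are taken over the support.

Call a batch *good* if
$$\|\Sigma_\kappa^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\kappa^{-1/2}\|\le\gamma/20.$$
The same bound then holds at every level $t\ge\kappa$, and $\|\hat\Sigma-\Sigma\|\le\gamma/10$.

We use the following case of the operator Bernstein inequality [21]. If $\|z\|^2\le D$ and $\gamma/2\le\|\mathbb Ezz^\top\|\le1$, the average of $b$ independent copies of $zz^\top$ is within $\gamma/20$ of its mean, except with probability $CDe^{-cb/D}$. Take $z=\Sigma_\kappa^{-1/2}x$ and $D=A\kappa^{-1/\alpha}$. By (4), a batch is good except with negligible probability. The same is true of a node's whole sample.

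**Lemma 4.** *The route of scale $r$ never repeats a node, at most $(\Delta+1)r^4$ nodes have $f_i>0$, and*
$$\sum_if_i^2+r^2\sum_ia_i^2\le C\Gamma_j(r),\qquad\sum_if_i\le Cr\sqrt{\log(2r)}.$$

*Proof.* The potential $h$ strictly decreases along the route. Moreover,
$$\sum_ih_i=r^2,\qquad h^\top Lh+r^{-2}\|h\|^2=h_j=\Gamma_j(r).$$
Call $i$ high if $h_i\ge r^{-2}$. There are at most $r^4$ high nodes, which gives the node count.

Induction in decreasing order of $h$, using (6), gives $f_i\le\Phi_i$ and $p_{il}\le(h_i-h_l)_+$. By Cauchy–Schwarz, $\sum_i\Phi_i^2\le(\Delta+1)\Gamma_j(r)$. At high nodes $a_i\le r^{-2}h_i$, and at the others $a_i\le\Phi_i\le(\Delta+1)r^{-2}$. Since $\sum_i a_i=1$, (3) yields
$$r^2\sum_ia_i^2\le\Gamma_j(r)+\Delta+1\le C\Gamma_j(r).$$

The equation defining $h$ gives $h_l\ge h_i/(\Delta+1)$ for $l\sim i$. Thus $\log h$ drops by at most $\log((\Delta+1)r^4)$ along any route. Also $p_{il}^2/h_i\le p_{il}\log(h_i/h_l)$. Cauchy–Schwarz now gives
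$$\Big(\sum_{i,l}p_{il}\Big)^2\le\Delta r^2\sum_{i,l}p_{il}\log\frac{h_i}{h_l}\le\Delta r^2\log\big((\Delta+1)r^4\big).$$
Finally, $\sum_if_i=1+\sum_{i,l}p_{il}$. ∎

For the analysis, let the *ideal filter* $T^*$ run (5) from $w_0=S_t(\Sigma)v$. The next lemma shows that it is exactly unbiased and almost equal to $T$.

**Lemma 5.** *Fix a good zeroth batch.*

*(a) If the other batches are good, then $\|T^*\|\le1$ and $\|T-T^*\|\le2^{-\Lambda}$.*

*(b) Let $v$ be a bounded random vector independent of the other batches. Put*
$$\xi=(T^*-S_t(\Sigma))v,\qquad q=\sup_x\mathbb E\big(x^\top(I-S_t(\Sigma))v\big)^2.$$
*Then $\mathbb ET^*=S_t(\Sigma)$, and*
$$\mathbb E\xi\xi^\top\preceq\frac{2q}b\Sigma_t^{-1},\qquad\mathbb E\|\xi\|^2\le\frac{2Aq\epsilon}t.$$

*Proof.* Define
$$Z_l=\Sigma_t^{-1/2}(\hat\Sigma_l-\Sigma)\Sigma_t^{-1/2},\quad B=(I+Z_0)^{-1},\quad y=t\Sigma_t^{-1/2}v,\quad\eta_l=\Sigma_t^{1/2}(w_l-S_t(\Sigma)v).$$
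Then $\|B\|\le20/19$ and $\|I-B\|\le1/19$, and (5) becomes
$$\eta_l=(I-B)\eta_{l-1}+BZ_l(y-\eta_{l-1}).\tag{7}$$

(a) Recursion (7) contracts differences by $2/19$, and the two initial values differ by at most $\|v\|$. Hence $\|T-T^*\|\le\kappa^{-1/2}(2/19)^\Lambda\le2^{-\Lambda}$.

For the ideal filter $\eta_0=0$, so $\|\eta_l\|\le\|y\|/17$ by induction. Since $T^*v=v-\Sigma_t^{-1/2}(y-\eta_\Lambda)$ and $\Sigma_t^{-1}\preceq I/t$,
$$\|T^*v\|^2\le\|v\|^2-t^{-1}\big(\|y\|^2-\|\eta_\Lambda\|^2\big)\le\|v\|^2.$$

(b) For the ideal filter, $\eta_l=\sum_{i\le l}(I-B)^{l-i}BM_i$, where the $M_i=Z_i(y-\eta_{i-1})$ are martingale differences given $v$. This proves unbiasedness. Write $z=\Sigma_t^{-1/2}x$ and
$$q_*=\max_l\sup_x\mathbb E\big(z^\top(y-\eta_l)\big)^2<\infty.$$
Each sample of batch $i$ is independent of $y-\eta_{i-1}$, and $\mathbb Ezz^\top=S_t(\Sigma)$. Conditioning on that sample gives $\mathbb EM_iM_i^\top\preceq q_*S_t(\Sigma)/b$. Since $\sum_{i\ge0}\|(I-B)^iB\|^2\le1.2$,
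$$\mathbb E\eta_l\eta_l^\top\preceq1.2\,q_*I/b,\qquad\mathbb E\|\eta_l\|^2\le1.2\,q_*A\epsilon.$$
The first bound, together with (1) and $\mathbb E[\eta_l\mid v]=0$, implies $q_*\le q+1.2A\epsilon q_*$. Thus $1.2q_*\le2q$ for large $n$. Now use $\xi=\Sigma_t^{-1/2}\eta_\Lambda$. ∎

In Lemmas 6 and 7, all filters are ideal, and we fix good values of the initial batch and of all zeroth batches. Put
$$\Pi=I-uu^\top,\qquad\omega=1-\gamma/2,\qquad\beta_t=\theta^2\Gamma_j(t/\theta).$$
By (3), $\theta^2/(\Delta+1)\le\beta_t\le t^2$ and $\beta_{2t}\le4\beta_t$.

Let $\tau$ range over the numbers $\kappa,2\kappa,4\kappa,\dots$ below 2. Set $I_\kappa=[0,\kappa]$, and $I_\tau=(\tau/2,\tau]$ otherwise. Applying (1) at level $\tau$ to each band gives, for any function $\psi\ge0$,
$$\sup_xx^\top\psi(\Sigma)x\le2A\sum_\tau\tau^{1-1/\alpha}\sup_{I_\tau}\psi.\tag{8}$$

**Lemma 6.** *Let $v$ be bounded and independent of the remaining batches of an ideal round trip $\mathcal T_t^*$. Suppose $\mathbb E(u^\top v)^2\le2$ and $\mathbb E\,\Pi vv^\top\Pi\preceq H(\Sigma)$, where $H\ge0$. Define*
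$$Q=\beta_t+\sum_\tau\tau^{1-1/\alpha}\min\{1,\beta_t/\tau^2\}\sup_{I_\tau}H.\tag{9}$$
*There are a deterministic number $F_*\in[c,1]$ and a deterministic function $\rho\ge0$ with $\rho(\lambda_1)=1$ such that*
$$F_*^{-1}\mathcal T^*_tv=\rho(\Sigma)v+\xi,$$
$$\mathbb E[\xi\mid v]=0,\qquad\mathbb E\xi\xi^\top\preceq\frac{CQ}b\Sigma_\kappa^{-1},\qquad\mathbb E\|\xi\|^2\le\frac{CQ\epsilon}\kappa.$$
*For $\lambda\le\lambda_2$, we have $\rho(\lambda)\le\bar\rho_t(\lambda):=\min\{\omega^{\mathbf 1\{t=1\}},\,2\lambda/(\gamma t)\}$.*

*Proof.* The link weights define an acyclic Markov chain on the filters. It visits $\mathrm{out}_i$ and $\mathrm{back}_i$ with probability $f_i$, and $\mathrm{turn}_i$ with probability $a_i$. Write $f_g$ and $t_g$ for the visit probability and the level of filter $g$. Lemma 4 gives
$$\sum_gf_g^2t_g^2\le C\beta_t,\qquad\kappa\sum_if_i\le C.\tag{10}$$

For fixed $\lambda$, kill the chain at $g$ with probability $1-S_{t_g}(\lambda)$. Let $G_g(\lambda)$, $D_g(\lambda)$ and $F(\lambda)$ be the probabilities of reaching $g$ alive, of dying at $g$, and of surviving the whole trip. Let $G_{g'g}$, $D_{g'g}$ and $F_{g'}$ be the same probabilities for a chain that has just left $g'$ alive.

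Put $F_*=F(\lambda_1)$ and $\rho=F/F_*$. Each path contains exactly one turning filter, so Jensen's inequality and (10) give
$$F_*\ge S_t(\lambda_1)\exp\Big(-2\kappa\sum_if_i/\lambda_1\Big)\ge c.$$
Also $F/S_t$ is increasing. Hence $\rho(\lambda)\le S_t(\lambda)/S_t(\lambda_1)\le\bar\rho_t(\lambda)$ for $\lambda\le\lambda_2$.

Let $v_g$ be the input of $g$, and let $\xi_g,q_g$ be as in Lemma 5(b). By linearity,
$$v_g=G_g(\Sigma)v+\sum_{g'}G_{g'g}(\Sigma)\xi_{g'},\qquad\mathcal T_t^*v=F(\Sigma)v+\sum_gF_g(\Sigma)\xi_g.$$
In topological order, the $\xi_g$ are martingale differences given $v$. Since $0\le F_g\le1$, Lemma 5 reduces the claim to $\sum_gq_g\le CQ$. Orthogonality and Lemma 5 give
$$q_g\le4D_g(\lambda_1)^2+2\sup_xx^\top(D_g^2H)(\Sigma)x+\frac2b\sum_{g'}q_{g'}\sup_xx^\top D_{g'g}(\Sigma)^2\Sigma_\kappa^{-1}x.\tag{11}$$

The chain dies at most once, so $\sum_gD_g\le1$. Also $D_g(\lambda)\le f_gt_g/\lambda$. Since $D_g=(1-S_{t_g})G_g$, where $G_g$ is increasing and $t_g\ge\kappa$, we have $D_g\le2D_g(\tau)$ on $I_\tau$. With (10), these facts give the first bound below. The same argument for the restarted chain gives the second:
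$$\sum_g\sup_{I_\tau}D_g^2\le C\min\{1,\beta_t/\tau^2\},\qquad\sum_g\sup_{I_\tau}D_{g'g}^2\le4.$$
Sum (11) over $g$ and apply (8). The result is
$$\sum_gq_g\le CQ+\frac Cb\sum_\tau\tau^{-1/\alpha}\sum_gq_g\le CQ+C\epsilon\sum_gq_g.$$
For large $n$, $C\epsilon\le1/2$, which completes the proof. ∎

Next we follow the noise through the $k_*=m+P$ round trips of a run. Let $t_k$ be their levels and $v_k$ the ideal iterates, each normalized as in Lemma 6. Set
$$\mathcal E_1=(\log n)^{16\alpha+5}\Psi_j,\qquad\mathcal E_0=(\log n)^{16\alpha+5}(N^{-1}+n^{-\alpha}).$$

**Lemma 7.** *We have $\mathbb E(u^\top v_{k_*}-u^\top v_0)^2\le0.01$ and $\mathbb E\|\Sigma_\kappa^{\sigma/2}\Pi v_{k_*}\|^2\le C\mathcal E_\sigma$ for $\sigma=0,1$.*

*Proof.* The initial batch is good, so $v_0v_0^\top\preceq\hat\Sigma/\|\hat\Sigma\|\preceq C\Sigma_\kappa$. As long as $\mathbb E(u^\top v_{k-1})^2\le2$, Lemma 6 gives $\mathbb E\,\Pi v_kv_k^\top\Pi\preceq H_k(\Sigma)$, where
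$$H_0(\lambda)=C(\lambda+\kappa),\qquad H_k(\lambda)=\bar\rho_{t_k}(\lambda)^2H_{k-1}(\lambda)+\frac{CQ_k}{b(\lambda+\kappa)},$$
and $Q_k$ is (9) for $t_k$ and $H_{k-1}$.

Let $B_k=\beta_{t_k}+\omega^{\min\{k,m\}}$. Since $\omega^m$ is negligible, it is at most every $\beta_t$. Thus $B_k\le2t_k^2$, and also $B_{k-1}\le4B_k$. We show by induction that $Q_k\le C_1B_k$ for a constant $C_1$.

Under the induction hypothesis, each earlier increment of the martingale $u^\top v_i$ has variance at most $CC_1/b$. Their total is at most $CC_1k_*/b\le0.01$, so Lemma 6 applies at step $k$. Expand $H_{k-1}$ and insert its terms into (9).

- The term from $H_0$ contributes at most $C\omega^{\min\{k,m\}}\sum_\tau\tau^{2-1/\alpha}\le CB_k$.
- The noise from step $i\in\{k-2,k-1\}$ contributes at most $C\epsilon Q_i\le CC_1\epsilon B_k$.
- The noise from step $i\le k-3$ has passed through two further round trips. It contributes at most
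$$\frac{C\beta_{t_k}Q_i}b\sum_\tau\tau^{-2-1/\alpha}\min\{1,\tau/t_i\}^4\le\frac{C\beta_{t_k}Q_i}{b\,t_i^{2+1/\alpha}}\le CC_1B_k\frac{t_i^{-1/\alpha}}b.$$

Since $\sum_it_i^{-1/\alpha}/b\le m/b+C\epsilon$, we obtain $Q_k\le[C+CC_1(m/b+\epsilon)]B_k$. The induction closes with $C_1=2C$ and large $n$. The martingale bound then gives the first assertion.

The vector $\Pi v_{k_*}$ is a sum of uncorrelated terms, one from $v_0$ and one from each step. The term from $v_0$ is negligible. For $i<k_*$, the later steps multiply the variance bound for step $i$ by at most $C\omega^{2(m-i)_+}\min\{1,\lambda/t_i\}^2$. Furthermore,
$$\sum_p(\lambda_p+\kappa)^{\sigma-1}\min\{1,\lambda_p/t\}^2\le2t^{\sigma-1}\operatorname{tr}S_t(\Sigma)\le Ct^{\sigma-1-1/\alpha}.$$
By the two noise bounds of Lemma 6, the last step contributes at most $CQ_{k_*}\epsilon\kappa^{\sigma-1}\le C\theta^{1+\sigma}$. Finally, $\sum_{i\le m}B_i\omega^{2(m-i)}\le C\beta_1$. Therefore
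$$\mathbb E\|\Sigma_\kappa^{\sigma/2}\Pi v_{k_*}\|^2\le C\theta^{1+\sigma}+C\sum_{t=1,\frac12,\dots,\theta}\frac{t^{\sigma-1-1/\alpha}\beta_t}b.$$

Put $r=t/\theta\in[1,n^\alpha]$. For $\sigma=1$, each summand is at most $\theta^2r^{-1/\alpha}\Gamma_j(r)\le\theta^2n^{2\alpha}\Psi_j$. For $\sigma=0$, (3) bounds it by $2/(bJ)+2\theta$. There are $O(\log n)$ summands, so (4) and $\Psi_j\ge cn^{-2\alpha}$ finish the proof. ∎

We can now prove the upper bounds.

*Proof of Theorem 1.* By Lemma 4, a round trip has at most $Cn^{4\alpha}$ filters. All batches of a run are therefore good except with negligible probability.

A round trip is a convex combination of products of filters. On the good event, Lemma 5(a) shows that the actual and ideal outputs differ by at most $Ck_*n^{4\alpha}2^{-\Lambda}$. Normalization multiplies this by at most $C^{k_*}$. The difference remains negligible because $k_*=o(\Lambda)$.

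A good initial batch gives $v_0^\top\Sigma v_0\ge\lambda_1-\gamma/5$, and hence $(u^\top v_0)^2\ge4/5$. Fix $\sigma$. Lemma 7 and Markov's inequality imply that, with probability at least $3/4$, the output of a run is a nonzero multiple of $u+e$, where $\|\Sigma_\kappa^{\sigma/2}e\|^2\le C\mathcal E_\sigma$.

The runs are independent. By Hoeffding's inequality, more than half of them have this property, except with negligible probability. We may also assume that the whole sample of node $j$ is good. The norm in step 2 is then equivalent to $\|\Sigma_\kappa^{\sigma/2}\cdot\|$.

Thus a majority of outputs lie within sine distance $\delta=C\sqrt{\mathcal E_\sigma}$ of $u$, and the selected radius is at most $2\delta$. Two majorities intersect, so $\hat w_\sigma$ is within $3\delta$ of $u$. Consequently, for some scalar $a$,
$$\|\Sigma_\kappa^{\sigma/2}(a\hat w_\sigma-u)\|^2\le C\mathcal E_\sigma.$$
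This gives the direction and new-sample bounds. For $\sigma=1$ it also gives $\|X_j^\top(a\hat w_1-u)\|^2\le Cn\mathcal E_1$, while $\|X_j^\top u\|^2\ge\gamma n/2$. This gives the score bound. On the exceptional event, each loss is at most 1. ∎

## 6 Lower bound

We rotate the data by a different infinitesimal angle at each node. The resulting changes in the visible kernel entries are cancelled by moving the low-variance coordinates.

### 6.1 Hard distributions

Fix an integer $k\in[1,n]$, and put
$$d=4(\Delta+1)^Rn,\qquad\lambda=k^{-\alpha}/10,\qquad\nu=d^{-\alpha}/10.$$
Let $\xi\in[-1,1]^k$ have independent coordinates with density $\cos^2(\pi z/2)$. Their variance is $v=1/3-2/\pi^2>1/8$. Independently, let $y$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $\mu_k$ be the law of
$$x=(s,\sqrt\lambda\,\xi,\sqrt\nu\,y),\qquad s=\sqrt{1-\lambda\|\xi\|^2-\nu d}\in[\sqrt{0.8},1].$$

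Then $\|x\|=1$ and $\Sigma=\operatorname{diag}(\mathbb Es^2,\lambda vI_k,\nu I_d)$. The score of $x$ is $s$, and the eigengap is at least $0.7$. Using $a/(a+t)\le(a/t)^{1/\alpha}$, we get
$$x^\top\Sigma_t^{-1}x\le\big(1.25+8k\lambda^{1/\alpha}+d\nu^{1/\alpha}\big)t^{-1/\alpha}\le11\,t^{-1/\alpha}.$$
So $\mu_k$ satisfies Assumption 2.

For a node $i$, let the rows of $Y_i$ be the vectors $y_a$ of the $M_i\le d/4$ samples within distance $R$ of $i$. Put $W^i=(Y_iY_i^\top)^{-1}$.

If the rows were standard Gaussian, $W^i$ would be inverse Wishart. Its diagonal entries would be inverse chi-square with $d-M_i+1$ degrees of freedom. Its off-diagonal entries would have second moment $[(d-M_i)(d-M_i-1)(d-M_i-3)]^{-1}$ [22].

A Gaussian row equals $\chi_ay_a$, where $\chi_a$ is independent of $y_a$ and $\mathbb E\chi_a^2=1$. This divides $W^i_{aa'}$ by $\chi_a\chi_{a'}$, which can only increase absolute moments by Jensen's inequality. Hence $\mathbb E\|W^i\|^4<\infty$ and
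$$\mathbb EW^i_{aa}\le2/d,\qquad\mathbb E(W^i_{aa'})^2\le C/d^3\quad(a\ne a').\tag{12}$$

### 6.2 A deformation that no node can see

From now on, $\mathbf s\in\mathbb R^n$ is the score vector of node $j$, and $\Pi_{\mathbf s}$ is the projection onto $\mathbf s^\perp$. The columns $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$ of $\Xi\in\mathbb R^{n\times k}$ contain that node's $\xi$-coordinates.

**Lemma 8.** *For each $p\le k$ and $\varphi\in\mathbb R^J$, there is a random variable $\delta$ with*
$$\mathbb E\delta^2\le Cn\lambda\,\varphi^\top(\lambda^{-2}I+\nu^{-2}L)\varphi$$
*such that every $R$-local unit vector $\hat s$ satisfies*
$$\varphi_j\sqrt\lambda\;\mathbb E\Big[\frac{\hat s^\top\mathbf s}{\|\mathbf s\|}\|\Pi_{\mathbf s}\boldsymbol\xi_p\|^2\Big]=\mathbb E\big[\|\mathbf s\|\,(\hat s^\top\Pi_{\mathbf s}\boldsymbol\xi_p)\,\delta\big].\tag{13}$$

*Proof.* **The vector field.** For a sample $a$ at node $i$, write $\varphi_a=\varphi_i$ and $z_a=\sqrt\lambda\,\xi_{ap}$. Dots denote derivatives along a vector field on the variables $(\xi_a,y_a)_a$.

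Set $\dot z_a=\varphi_as_a$ and keep the other $\xi$-coordinates fixed. Then $\dot s_a=-\varphi_az_a$. The derivative of $s_as_{a'}+z_az_{a'}$ is
$$e_{aa'}=(\varphi_a-\varphi_{a'})(s_az_{a'}-z_as_{a'}).$$
This is symmetric in $a,a'$ and vanishes within a node. Let $\mathbf e_a$ list $e_{aa'}$ over the rows of $Y_i$, and set
$$\dot y_a=-\frac1{2\nu}Y_i^\top W^i\mathbf e_a.$$
For every visible pair, $\nu\,\dot y_a^\top y_{a'}=-e_{aa'}/2$. Hence the field is tangent to the spheres, and every visible entry $x_a^\top x_{a'}$ has derivative zero.

**Its divergence.** Dropping the index $i$, the Jacobian of $g=Y^\top W\mathbf e_a$ with respect to $y_a$ is
$$(W\mathbf e_a)_a\,(I-Y^\top WY)-Y^\top W_{\cdot a}\,g^\top.$$
Its trace is $(d-M-1)(W\mathbf e_a)_a$. The identity $g^\top y_a=0$ holds for $y_a$ of any length. The radial diagonal entry of the Jacobian therefore vanishes, and this trace is also the divergence on the sphere.

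Minus the divergence of the whole field with respect to the data law is thus $\delta=\delta'+\delta''$, where
$$\delta'=\sum_a\varphi_a\Big(\frac{z_a}{s_a}+\frac{\pi s_a}{\sqrt\lambda}\tan\frac{\pi\xi_{ap}}2\Big),\qquad\delta''=\sum_i\frac{d-M_i-1}{2\nu}\sum_{a\text{ at }i}\sum_{a'}W^i_{aa'}e_{aa'}.$$

The summands of $\delta'$ are independent and centered, and $\mathbb E\tan^2(\pi\xi_{ap}/2)=1$. So $\mathbb E\delta'^2\le Cn\|\varphi\|^2/\lambda$.

Changing the signs of the vectors $y_a$ multiplies $W^i_{aa'}$ by the product of the signs at $a$ and $a'$. Terms of $\delta''$ with different unordered pairs $\{a,a'\}$ are therefore orthogonal. Each pair occurs twice, and $e_{aa'}^2\le4\lambda(\varphi_a-\varphi_{a'})^2$. By (12),
$$\mathbb E\delta''^2\le\frac{Cn^2\lambda}{\nu^2d}\sum_{\operatorname{dist}(i,l)\le R}(\varphi_i-\varphi_l)^2\le\frac{Cn\lambda}{\nu^2}\varphi^\top L\varphi.$$
The last step applies Cauchy–Schwarz along shortest paths and uses the degree bound.

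**Integration by parts.** Let $\psi$ be a smooth function of the visible entries, and let $G$ be smooth. Since $\dot\psi=0$, the divergence theorem gives
$$\mathbb E[\psi\,(\dot G-G\delta)]=0.\tag{14}$$
There are no boundary terms, because the density of $\xi$ vanishes on the boundary of the cube. To handle singular $Y_i$, first insert the cutoff $\exp(-\eta\sum_i\operatorname{tr}W^i)$, which makes the field smooth. The extra term is $O(\eta\,\mathbb E\max_i\|W^i\|^3)$ and vanishes as $\eta\downarrow0$.

By approximation in $L^2$, (14) extends to bounded measurable $\psi$. Randomized estimators are handled by conditioning on their seed.

Apply (14) coordinatewise with $\psi=\hat s$ and
$$G=\|\mathbf s\|\Pi_{\mathbf s}\mathbf z=\|\mathbf s\|\mathbf z-\frac{\mathbf s^\top\mathbf z}{\|\mathbf s\|}\mathbf s,\qquad\mathbf z=\sqrt\lambda\,\boldsymbol\xi_p.$$
From $\dot{\mathbf s}=-\varphi_j\mathbf z$ and $\dot{\mathbf z}=\varphi_j\mathbf s$, we get $\dot G=\varphi_j\|\Pi_{\mathbf s}\mathbf z\|^2\,\mathbf s/\|\mathbf s\|$. This gives (13). ∎

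*Proof of Theorem 2.* Let $\mathcal L=\mathbb E\sin^2\angle(\hat s,\mathbf s)$ under $\mu_k$. We claim that
$$\mathcal L\ge c\,\frac kn\,n^{-2\alpha}\,\Gamma_j\big((n/k)^\alpha\big).\tag{15}$$
By (3), the quantity multiplying $c$ lies between $n^{-2\alpha-1}/(\Delta+1)$ and $1/n$. So we may assume $\mathcal L\le1/40$.

Normalize $\hat s$ to be a unit vector with $\hat s^\top\mathbf 1\ge0$. Since $\cos^2\angle(\mathbf s,\mathbf 1)\ge0.8$, we have $\cos\angle(\hat s,\mathbf s)\ge-1/2$. It follows that $1-\cos\angle(\hat s,\mathbf s)\le2\sin^2\angle(\hat s,\mathbf s)$.

The vector $\mathbf s$ does not depend on the signs of the entries of $\Xi$. Averaging over these signs gives $\mathbb E\|\Pi_{\mathbf s}\boldsymbol\xi_p\|^2\ge nv-1\ge n/10$. Also $\|\Pi_{\mathbf s}\boldsymbol\xi_p\|^2\le n$. The expectation on the left of (13) is therefore at least $n/10-2n\mathcal L\ge n/20$.

Apply Cauchy–Schwarz to (13), use $\|\mathbf s\|^2\le n$, and optimize over $\varphi$. This gives
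$$\mathbb E(\hat s^\top\Pi_{\mathbf s}\boldsymbol\xi_p)^2\ge c\big[(\lambda^{-2}I+\nu^{-2}L)^{-1}\big]_{jj}\ge cn^{-2\alpha}\Gamma_j\big((n/k)^\alpha\big).$$

An $n\times k$ matrix with $k\le n$ and independent centered entries in $[-1,1]$ has norm at most $C\sqrt n$, except with probability $2e^{-n}$ [23, Theorem 4.4.5]. Hence
$$\sum_{p=1}^k\mathbb E(\hat s^\top\Pi_{\mathbf s}\boldsymbol\xi_p)^2\le\mathbb E\big[\|\Xi\|^2\sin^2\angle(\hat s,\mathbf s)\big]\le Cn\mathcal L+2n^2e^{-n}.$$
The last two displays prove (15).

Let $r$ attain the maximum in $\Psi_j$, and choose $k=\lceil nr^{-1/\alpha}\rceil$. Then $2^{-\alpha}r\le(n/k)^\alpha\le r$. By (3) and (15), $\mathcal L\ge c\Psi_j$.

For directions, take $k=1$. If $\hat w$ is $R$-local, then so is $X_j^\top\hat w$. Since $\|X_j\|^2\le n$ and $\|\mathbf s\|^2\ge0.8n$,
$$\sin^2\angle(X_j^\top\hat w,\mathbf s)\le1.25\sin^2\angle(\hat w,u).$$
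So (15) and (3) give the lower bound $c/N$.

Finally, let $\tilde{\mathbf s}$ list the scores of the samples within distance $R$ of $j$. A combination $w$ of these samples with coefficient vector $\mathbf a$ satisfies $u^\top w=\tilde{\mathbf s}^\top\mathbf a$ and $\|\Pi w\|^2\ge\nu\|Y_j^\top\mathbf a\|^2$. By Cauchy–Schwarz,
$$\sin^2\angle(w,u)\ge\frac\nu{\nu+\tilde{\mathbf s}^\top W^j\tilde{\mathbf s}}.$$
Sign symmetry and (12) give $\mathbb E\,\tilde{\mathbf s}^\top W^j\tilde{\mathbf s}\le2M_j/d\le1/2$. Jensen's inequality yields the lower bound $cn^{-\alpha}$. ∎

The last bound holds for every vector in the local span. In particular, it applies to the exact projection of the global solution pursued in [2].

## 7 Conclusion

For i.i.d. data satisfying the eigengap and leverage conditions, we determined the minimax risk of leading-component kPCA from local kernel blocks on every connected bounded-degree network, up to powers of $\log n$. A node can attain the score accuracy of about $n^{\alpha+1}$ pooled samples on a large ring, and of about $n^{2\alpha}$ on a large square torus or expander. In the worst case, no further processing of the blocks improves on this.

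The logarithmic gap remains open. So do the corresponding laws for unbounded degrees, unequal sample sizes and nodes with different distributions.
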